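# A Square-Root Law for Average Packet Delay in Fixed-Rate Wireless Power Transfer Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—A wirelessly powered device alternates between charging and sending. Shan, Luo, Wu and Shen showed that, from an empty battery, sending as early as possible at one constant rate, the *wOPT rate*, finishes the last packet within 1.16 times the optimum. This paper asks whether a device should ever hold back a packet that it has the energy to send, once the delay of every packet counts. Packets are preemptible and their sizes lie in a known range. Both the online algorithm and the offline benchmark use the *wOPT rate*. Let $K$ be the time to fill the battery divided by the airtime of the smallest packet. For sizes unbounded above, every rule that sends as early as possible has competitive ratio $\Omega(K)$ for average delay, whatever packet order it uses. We prove that the best possible ratio is $\sqrt K/2$, up to an additive constant that depends only on the charging power. We determine it to the same accuracy for every bounded size range. A deterministic rule that keeps a moving battery reserve attains this value, and the lower bound also covers randomized algorithms. If sizes are unbounded above, batteries start full, and the online battery is $\alpha\ge1$ times the offline one, the best ratio is $\Theta(K^{1/(\lfloor\alpha\rfloor+1)})$.**

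***Index Terms*—Wireless power transfer, average delay, online algorithm, competitive ratio, token bucket, shortest remaining processing time.**

## I. Introduction

Wireless power transfer (WPT) lets a small device operate without battery replacement. When one antenna serves both harvesting and transmission, the device must divide its time between them [2]. Its schedule then determines both when data leaves and how much energy remains for later data.

Shan *et al.* [1] studied this trade-off for dynamically arriving packets. They identified the rate that minimizes charging time plus sending time per bit, and named it the *wOPT rate*. Their online algorithm uses only this rate and sends as early as it can. From an empty battery, it is 1.16-competitive for the completion time of the last packet.

That objective does not depend on which packet the energy is spent on. The delays of individual packets do. Consider a sensor that sends short readings and occasional images. One image can drain a battery that would have carried thousands of readings. If those readings arrive next, and steady traffic then consumes all harvested energy, the backlog never clears.

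This paper asks when a *wOPT* transmitter should hold a packet back, and how close it can come to the optimal average delay. Without an energy constraint, it is optimal never to wait and to serve the packet with the shortest remaining processing time (SRPT) [3], [4]. With a battery, there are two competing risks. Sending a large packet uses energy that small packets may need. Holding it adds delay that is wasted if they never come.

Let $K$ be the time to fill the battery divided by the airtime of the smallest allowed packet. Let $\Delta\in[1,\infty]$ be the ratio of the largest allowed size to the smallest. Define

$$
\rho=\max_{0<q\le\Delta}\frac{qK}{K+q^2}=
\begin{cases}
\Delta K/(K+\Delta^2), & \Delta\le\sqrt K,\\[2pt]
\sqrt K/2, & \Delta\ge \sqrt K.
\end{cases}
\tag{1}
$$

Let $\beta>1$ be the *wOPT rate* divided by the throughput that it can sustain. This number depends only on the charging power, and is about 2.11 in the setting of [1].

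Our contributions concern preemptible packets with a known size range, sent at the *wOPT rate* both online and offline.

- We give a deterministic $(\rho+6\beta)$-competitive algorithm. Its delay guarantee needs no additive constant if the battery starts full.
- We prove that no online algorithm, even a randomized one, has ratio below $\rho-2\beta$.
- For $\Delta=\infty$, we show that sending as early as possible has ratio at least $(K-3\beta)/(\beta+1)$ under every packet order, including SRPT.
- For $\Delta=\infty$ and initially full batteries, we show that an $\alpha$ times larger online battery gives optimal ratio $\Theta(K^{1/(\lfloor\alpha\rfloor+1)})$, for fixed $\alpha\geq1$ and $\beta$. A factor of 1.99 leaves the exponent at $1/2$, and a factor of 2 lowers it to $1/3$.
- We show that the offline problem is NP-hard when $\beta$ is part of the input.

Section II reviews related work, and Section III defines the problem. Section IV introduces the main tool, the *shadow queue*. Sections V and VI treat the offline and online problems. Section VII evaluates the bounds numerically, and Section VIII concludes.

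## II. Related Work

Completion time is well understood for energy harvesting transmitters. Yang and Ulukus [5] solve the offline problem. Vaze [6] studies online algorithms, and Rezaee *et al.* [7] obtain the optimal ratio 2 for arbitrary energy and data arrivals. Shan *et al.* [1] treat the case in which charging and sending exclude each other. We take the physical model, the *wOPT rate* and the effective rate from them. Arafa *et al.* [8] minimize the average delay of bits. None of these objectives depends on packet order.

Job order does matter in the work of Kumar *et al.* [9], who schedule an offline batch of non-preemptive jobs with stops for recharging. With partial recharges and no setup time, they show that minimizing average completion time is polynomial when energy demand equals execution time, and NP-hard when the two are unrelated. In our problem the two are proportional, and the difficulty comes from arrivals.

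In processor speed scaling, Pruhs *et al.* [10] minimize average response time offline under a fixed energy budget. Bansal *et al.* [11] show that no constant competitive ratio is possible under such a budget. There the difficulty is the choice of speed, whereas our transmission rate is fixed and the energy is renewed. We know of no earlier competitive bound for average packet delay in our model.

Several of our tools are standard. The energy constraint is a token-bucket constraint in the sense of Cruz [12]. Lemma 1 is a form of the dominance property of SRPT [3], [4]. Setting a server's speed from a simulated queue appears in decoupled speed scaling [13]. Prolonging a backlog with a stream of small jobs is a usual device in flow-time lower bounds [14]. Comparing with a less well equipped optimum is resource augmentation [15].

## III. Problem Formulation

### A. System Model

Packets $P_1,\dots,P_n$ arrive at times $a_i\ge0$ and have sizes in a known range $[B_{\min},B_{\max}]$. Packets that arrive together remain distinct. A transmission may be interrupted and resumed at no cost.

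At each moment, the device either charges at constant power $p$ or sends. Its battery has capacity $E_b$. Sending at rate $r$ takes power $2^r-1$. The *wOPT rate* $r_s$ is the unique minimizer of $(2^r-1+p)/r$, and the throughput it sustains is the *effective rate* [1]

$$r_a=\frac{r_s\,p}{2^{r_s}-1+p}.$$

Except in Proposition 1, all schedules send at rate $r_s$.

We measure data in units of $B_{\min}$, time in units of $B_{\min}/r_a$, and energy in units of $pB_{\min}/r_a$. Sizes then lie in $[1,\Delta]$, where $\Delta=B_{\max}/B_{\min}$. The sending speed, the battery capacity and their product are

$$
\beta=\frac{r_s}{r_a},\qquad C=\frac{E_b\,r_a}{pB_{\min}},\qquad K=\beta C=\frac{E_b/p}{B_{\min}/r_s}.
$$

The battery level rises at rate $1$ during charging and changes at rate $1-\beta$ during sending.

### B. Problem Formulation

We allow time sharing between the two phases. A schedule thus chooses a speed $s(t)\in[0,\beta]$, and the battery changes at rate $1-s(t)$, with energy above $C$ discarded. Appendix A shows how to replace time sharing by finitely many switches.

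Let $b_0$ be the initial energy, and let $D(u,t)$ be the data sent in $[u,t]$. The battery stays nonnegative exactly when the *energy constraint* holds:

$$
D(0,t)\le b_0+t,\qquad D(u,t)\le C+t-u\qquad(0\le u\le t).
\tag{2}
$$

*Definition 1 (Average Delay Scheduling Problem, ADS Problem):* Choose the speed and the packet served at each time, so that no packet is served before it arrives and (2) holds. Minimize the total delay $\sum_i(f_i-a_i)$, where $f_i$ is the completion time of $P_i$.

The total delay is the time integral of the number of pending packets. An online algorithm learns the size of a packet when it arrives. It is *$\lambda$-competitive* if

$$\mathbb E[ALG(\sigma)]\le\lambda\, OPT(\sigma)+\kappa$$

for every fixed input $\sigma$, with $\kappa$ independent of $\sigma$. It is *strictly* $\lambda$-competitive if $\kappa=0$.

The following observation explains why we fix the rate of the benchmark.

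*Proposition 1: Fix $p$, and allow both online and offline schedules to use any rates. Then every deterministic strictly $\lambda$-competitive algorithm has $\lambda=\Omega(K)$, even with equal packets and an initially full battery.*

*Proof:* See Appendix E. □

## IV. The Shadow Queue

The *shadow queue* is a simulated queue that receives the same packets as the device. It serves them by SRPT at speed 1, that is, at the effective rate. This section shows that it gives a lower bound on the queue of every feasible schedule.

Let $v_1\ge v_2\ge\cdots$ be its remaining packet sizes, padded with zeros. Write

$$V=\sum_jv_j,\qquad V_k=\sum_{j\le k}v_j,\qquad R_k=V-V_k .$$

States at time $t$ include the arrivals at $t$, and $t^-$ denotes the state at $t$ before those arrivals. Simultaneous arrivals are inserted one at a time. We write $x^+=\max\{x,0\}$.

*Lemma 1: Let SRPT serve a queue at speed $s$ during $[w,t]$. Mark at most $k$ packets among those present initially or arriving by $t$. Consider any other schedule with the same initial state and arrivals, and with speed at most $s$. At time $t$, the data outside the $k$ largest packets of SRPT is at most the unmarked data left by the other schedule.*

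*Proof:* Let $k(\tau)$ count the marked packets that have appeared by time $\tau$. Compare the data outside the $k(\tau)$ largest packets of SRPT with the unmarked data of the other schedule. Initially the first quantity is at most the second. A marked arrival does not increase the first. An unmarked arrival of size $q$ adds at most $q$ to the first and exactly $q$ to the second. Between arrivals, the first falls at speed $s$ whenever it is positive, and the second falls no faster. □

*Lemma 2: Let $O$ be a feasible schedule, and let $R_k^O$ be its pending data outside its $k$ largest packets. Then $R_k\le R_k^O+C$ at all times, for all $k\ge0$. In particular, if $O$ has $z$ pending packets, then*

$$
\sum_{j>z}v_j\le C. \tag{3}
$$

*Proof:* Mark the $k$ largest packets pending in $O$ at time $t$, or all of them if there are fewer. Serve only unmarked packets, at speed 1 whenever one is pending. The unmarked backlog at $t$ is either zero or $A-(t-u)$, where $u$ starts the current busy period and $A$ is the unmarked data arriving in $[u,t]$. By (2), $A\le R_k^O(t)+C+t-u$. Now apply Lemma 1. □

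## V. The Offline Problem

### A. Inputs That Can Be Sent Promptly

Call an input *conforming* if the data arriving in every interval $[u,t]$ is at most $C+t-u$.

*Lemma 3: From a full battery, a conforming input can be sent at speed $\beta$ whenever data is pending. Each busy period then lasts at most $C/(\beta-1)$.*

*Proof:* Given $u\le t$, let $w$ start the busy period containing $u$, with $w=u$ if there is none. Then

$$D(u,t)=D(w,t)-\beta(u-w)\le C+t-w-\beta(u-w)\le C+t-u.$$

A busy period of length $L$ satisfies $\beta L\le C+L$. □

Assume $C\ge1$. A *test input* with integer horizon $T$ has a fixed number of batches at distinct integer times in $[0,T)$, each of total size at most $C$. One unit packet arrives at each remaining integer time in $[0,T)$. If the batches before the last contain $M$ packets in total, then from a full battery

$$
OPT\le (M+1/\beta)\,T+O(1), \tag{4}
$$

where $O(1)$ is independent of $T$ and of the batch times.

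To see this, set those $M$ packets aside. The rest of the input is conforming, so Lemma 3 applies to it. Every packet outside one bounded busy period has delay $1/\beta$. Finally, send the $M$ packets at speed 1.

### B. General Inputs

*Theorem 1: The offline ADS problem in normalized form, with $\beta$ and $C$ part of the input, is NP-hard even for $b_0=0$.*

*Proof:* In the total tardiness problem, $n$ jobs have positive integer lengths $q_j$ and nonnegative integer due dates $d_j$. An order of the jobs gives completion times $t_j$, and the goal is to minimize $\sum_j(t_j-d_j)^+$. This problem is NP-hard [16]. Let $T^*$ be its optimum and let $S=\sum_jq_j$.

Create a packet of size $q_j$ arriving at $d_j$ for each job. Set $b_0=0$, $C=S$ and $\beta=2nS$.

A feasible schedule sends at most $t$ data by time $t$. Ordering the jobs by packet completion therefore gives $f_j\ge\max\{t_j,d_j\}$. Hence $OPT\ge T^*$.

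Conversely, take an optimal job order. Make packet $j$ eligible at time $\max\{t_j,d_j\}$, and send eligible packets at speed $\beta$. At most $\min\{t,S\}$ data is eligible by time $t$, so (2) holds. Each packet finishes within $S/\beta$ of becoming eligible. Hence $OPT\le T^*+1/2$, and $T^*=\lfloor OPT\rfloor$. □

## VI. The Online Algorithm

### A. The Algorithm Design

The device draws at most $c$ units from its battery per shadow packet. The parameter $c$ balances the two risks described in Section I, which we first explain informally.

An offline schedule gains at most about $c$ units of energy over the device for each packet it leaves unsent. That energy carries at most $c$ small packets, which suggests a ratio of $c$.

On the other hand, suppose that $C/q$ packets of size $q>c$ arrive. The device holds back about

$$\frac Cq\Big(1-\frac cq\Big)\le\frac{C}{4c}$$

of them. Under steady traffic, an offline queue is nonempty for at least a fraction $1/\beta$ of the time, which suggests a ratio of $K/(4c)$. The two ratios agree at $c=\sqrt K/2$.

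For general $\Delta$ we take $c=\rho$.

**Algorithm 1** ADS-Reserve

1. Charge until the battery is full. Treat earlier packets as arriving at that moment.
2. Maintain the shadow queue and the *reserve* $\big(C-\sum_{j\ge2}\min\{v_j,c\}\big)^+$.
3. When the battery is above the reserve, send at speed $\beta$.
4. When it equals the reserve, use the speed, 0 or 1, that keeps the two equal.
5. Always serve the pending packet with the least remaining data.

We analyze a battery that starts full, and handle other cases in Appendix A. Let $x_1\ge x_2\ge\cdots$ be the remaining sizes in the device's own queue. Define $X$ and $X_k$ in the same way as $V$ and $V_k$, and let $N$ be the number of pending packets. Put

$$
H=v_1+\sum_{j\ge2}(v_j-c)^+=\max_{k\ge1}\{V_k-c(k-1)\},\qquad F=\max\{V-C,\,H\}. \tag{5}
$$

The *floor* $F$ has three properties:

- It lies between $(V-C)^+$ and $V$.
- An arrival of size $q$ raises it by at most $q$. The same is true of $H$.
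- Between arrivals it is continuous and piecewise linear, with slopes $0$ and $-1$.

Consider SRPT run at speed $\beta$ when $X>F$, and at speed $-F'$ when $X=F$, where $F'$ is the right derivative. The three properties and $\beta>1$ give $F\le X\le V$ at all times. The difference $V-X$ is continuous and changes at rate $s(t)-1$ while $V>0$. Hence the battery level is $C-(V-X)\in[0,C]$.

The reserve equals $C-(V-F)$, so this schedule is exactly ADS-Reserve. In particular, the algorithm is feasible.

### B. Competitive Analysis

Fix an optimal schedule $O$, and let $z=z(t)$ be its number of pending packets.

For a threshold $\theta$, call a pending packet *$\theta$-small* if its remaining size is at most $\theta$. Let $X^\theta$ be the device's data in packets that are not $\theta$-small, plus its largest $\theta$-small packet if there is one. For $\theta\ge c$, let

$$H^\theta=v_1+\sum_{j\ge2:\ v_j>\theta}(v_j-c),$$

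so that $H^c=H$. The first lemma says that the device never spends much stored energy on large packets.

*Lemma 4: At all times, (a) $X_k\ge V_k-c(k-1)$ for all $k\ge1$, and (b) $X^\theta\ge H^\theta$ for all $\theta\ge c$.*

*Proof:* See Appendix B. □

The next lemma controls the backlog caused by the finite sending speed.

*Lemma 5: Whenever the battery is nonempty, (a) $X\le H+cz$, and (b) the device has at most $z+1$ packets that are $c$-small.*

*Proof:* See Appendix C. □

Together they bound the queue length at every instant.

*Lemma 6: At all times,*

$$
N\le \frac c\beta+4+2\cdot\mathbf 1_{\{z\ge1\}}+(c+4)(z-1)^+. \tag{6}
$$

*Proof:* **Case 1: The battery is empty.** Then $X=V-C$. If $z=0$, (3) gives $N=0$. Otherwise, Lemma 4(a) and (3) give

$$X-X_z\le V-C-V_z+c(z-1)\le c(z-1).$$

At most one pending packet has remaining size below 1, because SRPT serves no other packet until that one finishes. Hence $N\le z+1+c(z-1)$, which implies (6).

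**Case 2: The battery is nonempty.** Let $k=\max\{z,1\}$. Applying Lemma 4(a) to all indices up to $k$ gives $X_k\ge v_1+\sum_{j=2}^k(v_j-c)^+$. By Lemma 5(a),

$$
X-X_k\le\sum_{j>k}(v_j-c)^++cz. \tag{7}
$$

Let $L(\theta)$ be the device's data in $\theta$-small packets. For $\theta\ge c$, Lemmas 4(b) and 5(a) give

$$
L(\theta)\le X-X^\theta+\theta\le\sum_{j\ge2:\ v_j\le\theta}(v_j-c)^++cz+\theta. \tag{8}
$$

We turn these bounds on data into a bound on packets with the weight $\omega(x)=1/\min\{x,4c\}$. For $x>c$,

$$
x\,\omega(x)\ge1,\qquad \omega(x)=\frac1{4c}+\int_c^{4c}\mathbf 1_{\{x\le\theta\}}\frac{d\theta}{\theta^2}.
$$

Let $\ell$ count the device's packets with remaining size above $c$. Then

$$
\ell-k\le\sum_{k<i\le\ell}x_i\,\omega(x_i)\le\frac{X-X_k}{4c}+\int_c^{4c}L(\theta)\frac{d\theta}{\theta^2}.
$$

Substitute (7) and (8). The terms $cz$ contribute $z/4+3z/4=z$, and the term $\theta$ contributes $\ln4$. An index $2\le j\le k$ contributes only if $c<v_j\le4c$, and then it contributes

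$$(v_j-c)\Big(\frac1{v_j}-\frac1{4c}\Big)=\frac54-\frac c{v_j}-\frac{v_j}{4c}\le\frac14 .$$

Therefore

$$
\ell\le k+z+\ln4+\frac{k-1}4+\sum_{j>k}(v_j-c)^+\omega(v_j), \tag{9}
$$

where terms with $v_j=0$ are omitted.

We claim that $(v-c)\,\omega(v)\le cv/K$ for $c<v\le\Delta$.

- If $v\le4c$, this is a rearrangement of $c\ge vK/(K+v^2)$, which holds by (1).
- If $v>4c$, then $\Delta>\sqrt K$, since otherwise $c\ge\Delta/2$. Thus $K=4c^2$, and $(v-c)\,\omega(v)\le v/(4c)=cv/K$.

By (3), the sum in (9) is at most $cC/K=c/\beta$. Adding the small packets from Lemma 5(b), and using $k=1+(z-1)^+$, we obtain

$$N\le \frac c\beta+2+\ln 4+2z+\frac54(z-1)^+ .$$

This implies (6). □

*Theorem 2: For every initial energy,* ADS-Reserve *is $(\rho+6\beta)$-competitive. It is strictly so if the battery starts full. Both statements hold for an implementation with finitely many switches.*

*Proof:* Let $S$ be the total size of the input. Let $J_1$ be the length of time during which $z\ge1$, and let $J_2=\int(z-1)^+dt$. Then $OPT=J_1+J_2$ and $S\le\beta J_1$.

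Since $X\le V$, the device has pending packets only while the shadow queue is busy, which lasts exactly $S$ time units. Integrating (6) over that time gives

$$
ALG\le\Big(\frac c\beta+4\Big)S+2J_1+(c+4)J_2\le(\rho+4\beta+2)\,OPT.
$$

By Appendix A, other initial energies cost only an additive constant, and removing time sharing raises the ratio by an arbitrarily small amount. Finally, $4\beta+2<6\beta$. □

### C. A Matching Lower Bound

Call an algorithm *eager* if it charges when idle and, once its battery has been full, sends at speed $\beta$ whenever data is pending, at least until the battery runs out. The online algorithm of [1] is eager under every packet order.

*Theorem 3: For every initial energy, every $\lambda$-competitive algorithm, deterministic or randomized, has $\lambda\ge\rho-2\beta$. If the algorithm is eager and $\Delta\ge C\ge1$, then $\lambda\ge(K-3\beta)/(\beta+1)$.*

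*Proof:* Begin with an idle period long enough to fill the battery, and call its end time 0.

For the first claim we may assume $\rho>2\beta$. Put

$$q_*=\min\{\Delta,\sqrt K\},\qquad M=\lceil C/q_*\rceil,\qquad q=C/M.$$

We have $q_*\ge\rho>2$ and $C\ge4\rho^2/\beta>16$. Hence $1<(1/q_*+1/C)^{-1}\le q\le q_*$, so $q$ is an allowed size.

Let $\sigma_1$ be the test input with horizon $T_1$ whose only batch consists of $M$ packets of size $q$ at time 0. Let $U$ be the number of these packets that the algorithm has not finished by $T_1$. Its delay is at least $UT_1$, so (4) gives

$$
\mathbb E[U]\le\lambda/\beta+O(1/T_1). \tag{10}
$$

Let $\sigma_2$ have horizon $T_2>T_1$, the same first batch, and a second batch of $\lfloor C\rfloor$ unit packets at $T_1$. The inputs agree before $T_1$, so $U$ has the same distribution on both.

By any time $t\in[T_1,T_2)$, more than $2C+t-3$ data has arrived, and at most $C+t$ has been sent. At least $C-3-qU$ unit packets are therefore pending throughout this interval. Comparing with (4) and letting $T_2\to\infty$ gives

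$$
\lambda(M+1/\beta)\ge C-3-q\,\mathbb E[U]. \tag{11}
$$

Now use (10) and let $T_1\to\infty$. With $Q=K/q_*+q_*=K/\rho$, we get

$$
\lambda\ge\frac{K-3\beta}{\beta M+q+1}\ge\frac{K-3\beta}{Q+\beta+1}\ge\rho-\frac{(\beta+1)K}{Q^2}-\frac{3\beta}{Q}\ge\rho-2\beta.
$$

The last step uses $Q\ge2\sqrt K\ge4\rho>8$.

For an eager algorithm, take $M=1$ and $q=C$. On $\sigma_1$, the data arriving in any nonempty interval $[w,t)$ is strictly less than $C+t-w$. The calculation in Lemma 3 then shows that the battery never runs out. The first busy period ends by time $C/(\beta-1)$, so $U=0$ for large $T_1$. Inequality (11) gives the second claim. □

### D. A Larger Battery

Suppose now that the online device has capacity $\alpha C$, while the offline benchmark keeps capacity $C$. Only the integer part of $\alpha$ affects the exponent of the optimal ratio.

*Theorem 4: Let $\Delta=\infty$ and $\alpha\ge1$, and let both batteries start full. Put $m=\lfloor\alpha\rfloor$ and $g=C^{1/(m+1)}$, and assume $g\ge2$. With time sharing, there is a deterministic strictly $2(m+1)(\beta+1)g$-competitive algorithm. Every $\lambda$-competitive algorithm, even a randomized one, satisfies*

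$$
\lambda\ge\frac{\lfloor g\rfloor}2\Big(\frac{m+1-\alpha}{m+1}-\frac1C\Big).
$$

*For fixed $\alpha$ and $\beta$, the optimal ratio is therefore $\Theta(K^{1/(m+1)})$ as $K\to\infty$.*

*Proof:* See Appendix D. □

## VII. Numerical Example

We evaluate Theorems 2 and 3 for the channel of [1], with $p=3$ mW and $E_b=30$ mJ. Here $r_s\approx2.111$ Mb/s, $\beta\approx2.106$, and the battery fills in 10 s. The condition $\Delta\ge C$ holds if packets of 10.1 Mb are allowed. For comparison, one of the default average packet sizes in [1] is 14 Mb. Table I lists proved worst-case bounds, rounded outward. No simulation is involved.

**Table I. Bounds on the competitive ratio for average delay**

| Smallest packet | $K$ (approx.) | Any algorithm, at least | ADS-Reserve, at most | Any eager algorithm, at least |
|---|---|---|---|---|
| 10 kb | 2,111 | 18 | 36 | 677 |
| 1 kb | 21,110 | 68 | 86 | 6,790 |
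| 100 b | 211,100 | 225 | 243 | 67,900 |

## VIII. Conclusions

For preemptible packets sent at the *wOPT rate*, we have determined the optimal competitive ratio for average delay up to an additive $O(\beta)$. When sizes vary widely, it is half the square root of the battery's charging time measured in airtimes of the smallest packet. Attaining it requires holding some packets back while energy is available.

Theorems 1–4 use only the speed limit and constraint (2). They therefore also apply to any other fixed transmission rate, and to any server limited by a token bucket and a peak speed. The exact additive term and the offline complexity for fixed $\beta$ remain open.

## Appendix

### A. Switching and Initial Energy

*Switching.* Divide time into slots of length $\delta\le C/(2\beta)$, and charge during the first slot. In slot $j+1$, send at speed $\beta$ the data that the time-sharing schedule sent in slot $j$, and charge for the rest of the slot. Send first if the battery holds at least $C/2$, and charge first otherwise.

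Suppose that slot $j+1$ starts with energy $b$, at least the level of the time-sharing schedule at the start of slot $j$. Let $d\le\beta\delta$ be the data to send. In either order, the slot ends with energy $\min\{C,b+\delta-d\}$. This is at least the time-sharing level at the end of slot $j$, so the hypothesis propagates.

The battery also stays nonnegative within the slot. Sending first uses at most $C/2$. If sending comes last, the level decreases to its nonnegative final value.

Each packet is delayed by at most $2\delta$. Since $OPT\ge n/\beta$, the ratio rises by at most $2\beta\delta$. The same argument applies to capacity $\alpha C$.

*Initial energy.* The battery fills at time $\tau=C-b_0$. Let $D(t)$ be the cumulative data sent by an optimal schedule. Send the same data in the same order according to

$$\tilde D(t)=\min\{D(t),\,\beta(t-\tau)^+\}.$$

This respects arrivals and the speed limit. We check (2) from a full battery at time $\tau$. Let $\tau\le u\le t$. If $\tilde D(u)=D(u)$, the constraint is inherited from $D$. Otherwise $\tilde D(u)\ge u-\tau$ and $\tilde D(t)\le b_0+t=C+t-\tau$, so it holds again.

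The two schedules agree from time $t_1=\tau+C/(\beta-1)$ on. Thus at most $\beta t_1$ packets are delayed, each by at most $t_1$.

Let $\sigma'$ be the input with arrival times $\max\{a_i,\tau\}$, started from a full battery at $\tau$. Let $I=\sum_i(\tau-a_i)^+$. We have shown that $OPT(\sigma')+I\le OPT(\sigma)+\beta t_1^2$. A strict ratio $\lambda\ge1$ for a full battery therefore gives

$$ALG(\sigma)\le\lambda\,OPT(\sigma')+I\le\lambda\,OPT(\sigma)+\lambda\beta t_1^2 .$$

### B. Proof of Lemma 4

Both statements hold for empty queues. We show that arrivals and service preserve them.

**(a)** An arrival of size $q$ replaces $X_k$ by $\max\{X_k,X_{k-1}+q\}$, and likewise for $V_k$. The new inequality for $k$ follows from the old ones for $k$ and $k-1$. For $k=1$, use $X_0=V_0=0$.

Between arrivals, $V_k$ does not increase. While $N>k$, SRPT leaves $X_k$ unchanged. Once $N\le k$, we have $X_k=X\ge H\ge V_k-c(k-1)$ by (5).

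**(b)** An arrival of size $q>\theta$ raises $X^\theta$ by $q$ and $H^\theta$ by at most $q$. After an arrival of size $q\le\theta$, the quantity $X^\theta$ has not decreased and is at least $q$. Such an arrival changes $H^\theta$ only if $q>v_1$, and then the new value is $q$.

Between arrivals, $H^\theta$ does not increase. While the device has at least two $\theta$-small packets, $X^\theta$ is constant. Otherwise $X^\theta=X\ge H\ge H^\theta$. Service cannot create a second $\theta$-small packet, because SRPT serves a larger packet only when no $\theta$-small packet is pending. □

### C. Proof of Lemma 5

If $X=H$, then (a) is immediate. Lemma 4(b) also gives $X^c=X$ in this case, so at most one packet is $c$-small.

Suppose instead that $X(t)>H(t)$. Let $w\le t$ be the last time with $X(w^-)=H(w^-)$. Arrivals do not decrease $X-H$, so $X>H$ on $(w,t]$.

If the battery is empty while $X>H$, then $X=F=V-C$. The speed is then 1, and the battery stays empty. Since it is nonempty at $t$, the device sends at speed $\beta$ throughout $(w,t)$.

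**(a)** Let $Y=V-X$. By (5), define

$$G=V-H=\min_{k\ge1}\{R_k+c(k-1)\}.$$

Since $Y$ is continuous and the speed is $\beta$,

$$
Y(t)=G(w^-)+(\beta-1)(t-w). \tag{12}
$$

Choose $k$ attaining the minimum at $w^-$. Mark the $k$ largest shadow packets at $w^-$. Also mark the packets that arrive in $[w,t]$ and are pending in $O$ at $t$. At most $k+z$ packets are marked.

Schedule $O$ finishes every unmarked new packet by $t$. For each $u\in[w,t]$, the unmarked data arriving in $[u,t]$ is thus at most $\beta(t-u)$. A speed-1 server that works only on unmarked new packets, whenever one is pending, therefore leaves at most $(\beta-1)(t-w)$ of their data. Lemma 1 gives

$$R_{k+z}(t)\le R_k(w^-)+(\beta-1)(t-w).$$

With (12), this yields $G(t)\le Y(t)+cz$. Since $G-Y=X-H$, part (a) follows.

**(b)** At $w^-$, at most one packet is $c$-small. This number can rise above one only at an arrival. If it exceeds one at $t$, let $u\in[w,t]$ be the last time it rose above one.

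During $(u,t)$, the device serves only $c$-small packets, by SRPT at speed $\beta$. No other packet becomes $c$-small in that interval. Apply Lemma 1 to the queue of $c$-small packets. Mark the one present at $u^-$, if any, and the new ones that are pending in $O$ at $t$. Schedule $O$ sends all unmarked packets of this queue within $[u,t]$. Hence the device has no data outside the $z+1$ largest packets of this queue. □

### D. Proof of Theorem 4

**Upper bound.** Put $\theta_0=0$, $\theta_i=g^i$ for $1\le i\le m$, and $\theta_{m+1}=\infty$. Divide the shadow data into layers

$$W_i=\sum_j\big(\min\{v_j,\theta_i\}-\min\{v_j,\theta_{i-1}\}\big),\qquad 1\le i\le m+1.$$

Each of the lowest $m$ layers receives $C$ units of the battery. That is, set $F_i=(W_i-C)^+$ for $i\le m$, set $F_{m+1}=W_{m+1}$, and let $F=\sum_iF_i$.

This floor has the three properties of Section VI-A, with $mC$ in place of $C$. Run SRPT with the same speed rule. Then $V-mC\le F\le X\le V$, so the schedule is feasible.

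Fix $1\le i\le m$ and let $\theta=\theta_i$. The sum $\sum_{l>i}F_l$ is at most $F$ and does not increase between arrivals. An arrival of size $q\le\theta$ leaves it unchanged, and any other arrival raises it by at most $q$. The proof of Lemma 4(b) therefore gives

$$
X^\theta\ge\sum_{l>i}F_l. \tag{13}
$$

Let $o_j$ be the remaining sizes in the optimal schedule, and let $\Gamma=\sum_j\min\{o_j,\theta\}$, so that $\Gamma\le\theta z$. We have $\sum_j\min\{v_j,\theta\}=\min_{k\ge0}\{R_k+\theta k\}$, and the analogous identity holds for $\Gamma$. Lemma 2 then gives

$$
\sum_{l\le i}F_l\le\Big(\sum_j\min\{v_j,\theta\}-C\Big)^+\le\Gamma. \tag{14}
$$

We claim that $X-X^\theta\le\Gamma$ at all times. An arrival of size above $\theta$ leaves the left side unchanged and raises the right side. An arrival of size $q\le\theta$ adds at most $q$ to the left side and exactly $q$ to the right.

Between arrivals, both sides are continuous. If the left side exceeded the right, (13) and (14) would give $X>F$. The left side, being positive, would then fall at speed $\beta$, and the right side falls no faster. So the inequality cannot fail.

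It follows that the $\theta_i$-small packets contain at most $\theta_i(z+1)$ data. Each of the $m$ size ranges $[1,\theta_1],(\theta_1,\theta_2],\dots,(\theta_{m-1},\theta_m]$ thus contains at most $g(z+1)$ packets. At most one further packet has remaining size below 1.

Since $X\ge V-mC$, the proof of Lemma 4(a) also gives $X_k\ge V_k-mC$ for all $k\ge0$. By (3), $X-X_z\le(m+1)C$. Hence at most $z+(m+1)g$ packets are larger than $\theta_m=C/g$. Altogether,

$$N\le 1+z+mg(z+1)+(m+1)g\le2(m+1)g\,(z+1).$$

Integrate over the busy time of the shadow queue, whose length is at most $\beta\,OPT$. This gives the stated ratio.

**Lower bound.** Let $h=\lfloor g\rfloor$. For $1\le i\le m+1$, batch $i$ consists of $h^i$ packets of size $q_i=C/h^i\ge1$. Choose integers $0=T_0<T_1<\dots<T_{m+1}$. Let $\sigma_i$ be the test input with horizon $T_i$ and batches $1,\dots,i$ at times $T_0,\dots,T_{i-1}$. By (4),

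$$OPT(\sigma_i)\le2h^{i-1}T_i+O(1).$$

Let $T_1$ and all the ratios $T_{i+1}/T_i$ tend to infinity. Since $\sigma_i$ agrees with $\sigma_{m+1}$ before $T_i$, the time average of $\mathbb E[N]$ over $[T_{i-1},T_i)$ on $\sigma_{m+1}$ is at most $2\lambda h^{i-1}+o(1)$. The same bound holds for $\mathbb E[U_i]$, where $U_i$ counts the packets of batch $i$ unfinished at $T_i$.

By any time $t\in[T_m,T_{m+1})$, at least $(m+1)C+t-(m+1)$ data has arrived, and at most $\alpha C+t$ has been sent. Therefore

$$(m+1-\alpha)C-(m+1)\le\sum_{i=1}^m q_iU_i+q_{m+1}N(t).$$

Take expectations and average over this interval. Each of the $m+1$ terms on the right is then at most $2\lambda C/h+o(1)$. Rearranging proves the bound. □

### E. Proof of Proposition 1

In normalized units, sending at speed $s>0$ changes the battery at rate $1-s-\varphi(s)$, where

$$\varphi(s)=(2^{sr_a}-1+p)/p-s.$$

By the definition of $r_s$, the convex function $\varphi$ is nonnegative and vanishes only at $\beta$. Call the integral of $\varphi(s)$ over the sending time the *waste*. The data sent by time $t$ is at most $C+t$ minus the waste.

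Take $C$ large, and let $n=\lfloor C/(1+\varphi(4\beta)/(4\beta))\rfloor=\Theta(C)$. Release $n$ unit packets at spacing $1/(4\beta)$, starting at time 0. Sending at speed $4\beta$ is feasible and gives total delay $n/(4\beta)$. Put $\tau=n/(2\beta)$.

If the algorithm sends less than $3n/4$ data by time $\tau$, then at least $n/4$ packets each wait at least $n/(4\beta)$. In this case $\lambda\ge n/4$.

Otherwise, its average speed on $[0,\tau]$ is at least $3\beta/2$. Apply Jensen's inequality to the convex nondecreasing function $\varphi(\max\{s,\beta\})$. The waste is at least $\tau\varphi(3\beta/2)=\Omega(C)$.

Continue releasing unit packets so that $\lfloor C+t\rfloor$ have arrived by each time $t\in[\tau,T]$. At least $u$ data arrives before any time $u\le T$, and at most $C+t$ arrives by time $t$. The input is therefore conforming, and Lemma 3 gives $OPT\le T/\beta+O(1)$. Because of its waste, the algorithm has $\Omega(C)$ pending packets throughout $[\tau,T]$. Letting $T\to\infty$ gives $\lambda=\Omega(C)=\Omega(K)$. □
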